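# Approximation from Korobov spaces by deep convolutional neural networks: the sharp trade-off between depth, free parameters and precision

Claude

*Autonomous unpublished manuscript*

**Abstract** Deep convolutional neural networks (DCNNs) are known to approximate functions from Korobov spaces at rates whose exponent does not depend on the dimension. We determine how the best error depends jointly on the depth $J$, the number $\mathcal N$ of free parameters, and the number $\kappa$ of binary places in each parameter. For bounded parameters and mixed smoothness $r$, the error has the exact order $H^{-r}(\log H)^\beta$, where $H=\min\{\mathcal N,J^2\}\min\{\kappa,J\}$ and $\beta$ is explicit. Smoothness may be measured in any $L^p$ and the error in any $L^q$. Arbitrary real parameters bring no further gain when $\mathcal N\ge J\log J$, and gain at most a factor $(\log J)^{r/2}$ otherwise.

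**Keywords** Deep convolutional neural networks · Korobov spaces · Quantization · Entropy numbers

**Mathematics Subject Classification (2010)** 68T07 · 41A25 · 41A46

## 1 Introduction

Convolution gives a neural network many neurons at the price of few weights. For one-channel deep convolutional neural networks (DCNNs) with zero padding, Zhou proved universality [24] and showed that, with downsampling, they can reproduce fully connected networks [25].

Mao and Zhou [13] applied these networks to Korobov spaces, where bounded mixed derivatives make the exponent of convergence independent of the dimension $d$. For smoothness 2 they reached the $L^p$ error $O(N^{-2+1/p}(\log N)^{(3-1/p)(d-1)})$ with depth $O(N\log N)$ and $O(N\log^2N)$ free parameters. These parameters are real numbers of unrestricted size and precision.

Our aim is to find the best error for every budget of depth, free parameters and precision, including its logarithmic factor. Throughout, $d,r\ge2$ and $s\ge1$ are integers, $1\le p,q\le\infty$, and $\sigma(t)=\max\{t,0\}$. Logarithms are to base 2. The constants $C$, and those implied by $O$, $\gtrsim$ and $\asymp$, depend only on $d,r,s,p,q$.

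**Definition 1** A **DCNN** of depth $J$ is given by $h^{(0)}=x\in[0,1]^d$ and
$$h^{(j)}_i=\sigma\Big(\sum_{t=0}^s w^{(j)}_t h^{(j-1)}_{i-t}-b^{(j)}_i\Big),\qquad 1\le i\le d+js,\quad 1\le j\le J,$$
where components with an index out of range are zero. Its output is $c\cdot h^{(J)}$ with $c\in\mathbb R^{d+Js}$.

An **architecture with $\mathcal N$ free parameters** fixes the depth, and declares each entry of the filters $w^{(j)}$, the biases $b^{(j)}$ and the vector $c$ to be either zero or one of the variables $\theta_1,\dots,\theta_{\mathcal N}$. Its output is denoted by $f_\theta$.

These are the networks of [13], without pooling, downsampling or fully connected layers. An architecture may share parameters in any pattern, including the one used in [13]. To measure precision we set
$$\Theta_\kappa=2^{-\kappa}\mathbb Z\cap[-4,4]\quad(\kappa\in\mathbb N),\qquad \Theta_\infty=[-4,4].$$

**Definition 2** The **Korobov space** $X^{r,p}$ is the space of functions on $[0,1]^d$ that vanish on the boundary and have finite norm $\sum_{|k|_\infty\le r}\|D^kf\|_p$. Its unit ball is denoted by $\mathcal U$.

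**Remark 1** For $r=2$ this norm is equivalent to that of [13]. Indeed, $f$ is recovered from $D^{(2,\dots,2)}f$ by applying in each variable the Dirichlet Green operator, whose kernel is bounded and Lipschitz.

## 2 Main results

The rates are expressed through
$$\omega(H)=H^{-r}(\log H)^\beta,\qquad \beta=r(d-1)+\tfrac12\mathbf 1_{\{p=1\}}+\tfrac12\mathbf 1_{\{q=\infty\}}.$$
Both theorems below are proved in Section 6. The first provides the networks.

**Theorem 1** *Let $N,\kappa\in\mathbb N$ with $N\kappa\ge2$. There is an architecture whose depth and number of free parameters satisfy*
$$J\le C(\sqrt N+\kappa),\qquad \mathcal N\le CN,$$
*such that every $f\in\mathcal U$ admits $\theta\in\Theta_\kappa^{\mathcal N}$ with*
$$\|f-f_\theta\|_q\le C\,\omega(N\kappa).\tag{2.1}$$
*At most $C(N+\kappa)$ entries are not declared zero, and only the biases depend on $f$.*

The second shows that no architecture does better. Define
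$$E(J,\mathcal N,\Theta)=\inf\ \sup_{f\in\mathcal U}\ \inf_{\theta_i\in\Theta}\|f-f_\theta\|_q,$$
where the outer infimum runs over architectures of depth at most $J$ with at most $\mathcal N$ free parameters.

**Theorem 2** *There is a constant $C_1$ such that the following hold for all $J,\mathcal N\ge C_1$.*

*(a) For every $\kappa\in\mathbb N\cup\{\infty\}$,*
$$E(J,\mathcal N,\Theta_\kappa)\asymp\omega\big(\min\{\mathcal N,J^2\}\,\min\{\kappa,J\}\big).\tag{2.2}$$

*(b) Let $H=J\min\{\mathcal N,J^2\}$. If $\mathcal N\ge J\log J$, then $E(J,\mathcal N,\mathbb R)\asymp\omega(H)$. In all cases,*
$$\omega(H)\gtrsim E(J,\mathcal N,\mathbb R)\gtrsim\omega(H)(\log J)^{-r/2}.$$

Four cases of (2.2) answer natural questions about complexity.

**Corollary 1** *For small $\epsilon>0$ let $H_\epsilon=\epsilon^{-1/r}|\log\epsilon|^{\beta/r}$. Accuracy $\epsilon$ on $\mathcal U$ is attained with resources of the orders in any one row below. Each row is optimal for its goal among architectures with parameters in $[-4,4]$. The first is also optimal for arbitrary real parameters.*

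| Goal | $J$ | $\mathcal N$ | $\kappa$ |
|---|---|---|---|
| least depth | $H_\epsilon^{1/3}$ | $H_\epsilon^{2/3}$ | $H_\epsilon^{1/3}$ |
| fewest entries not declared zero, namely $H_\epsilon^{1/2}$ | $H_\epsilon^{1/2}$ | $H_\epsilon^{1/2}$ | $H_\epsilon^{1/2}$ |
| least $J$ and $\mathcal N$ with parameters in $\Theta_1$ | $H_\epsilon^{1/2}$ | $H_\epsilon$ | $1$ |
| least depth with bounded $\mathcal N$ | $H_\epsilon$ | $1$ | $H_\epsilon$ |

*Proof* Since $\omega(H_\epsilon)\asymp\epsilon$, Theorem 1 gives the four rows. By (2.2), accuracy $\epsilon$ forces each of $J^3$, $J\mathcal N$, $J^2\kappa$ and $\mathcal N\kappa$ to be $\gtrsim H_\epsilon$. Theorem 2(b) gives $J^3\gtrsim H_\epsilon$ for real parameters. If only $M$ entries are not declared zero, then either some filter vanishes and the output is constant, or $J\le M$ and at most $M$ variables occur. Hence $M^2\gtrsim H_\epsilon$. □

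**Example 1** Take $r=2$ and $p=q=\infty$, so that $H_\epsilon=\epsilon^{-1/2}|\log\epsilon|^{d-3/4}$. Up to logarithms, the network of [13] has depth $\epsilon^{-1/2}$ and $\epsilon^{-1/2}$ real parameters. The second row lowers both to $\epsilon^{-1/4}$, even when every nonzero entry is counted separately. The third row reaches depth $\epsilon^{-1/4}$ with all parameters among the 17 numbers $0,\pm\frac12,\dots,\pm4$. The least possible depth is $\epsilon^{-1/6}$.

## 3 Comparisons and discussion

Li and Zhang [8] extended [13] to higher smoothness. They obtained the $L^p$ error $O(N^{-r}(\log N)^{(r+1)(d-1)})$ at depth $O(N\log N)$. For fully connected networks of width $W$ and depth $L$, the rate $(WL)^{-2r}$ holds up to logarithms [9, 21, 22].

The closest result for convolutional networks is due to Yang and Fan [21]. On a larger Besov class they prove the bound $(WL)^{-2r}(\log W\log L)^{(2r+1)(d-1)}$, and deduce the rate $J^{-2r}$, up to logarithms, for DCNNs with downsampling and real parameters. Theorem 1 gives $J^{-2r}(\log J)^\beta$ without downsampling, either with $O(J)$ nonzero entries or with parameters in $\Theta_1$. When neither resource is restricted it gives $J^{-3r}(\log J)^\beta$.

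The interplay of depth and precision was studied by Ou, Schenkel and Bölcskei [16] for fully connected networks and univariate Lipschitz functions. Mao and Xu [12] propose comparing approximation methods by the number of bits they use. In these terms, (2.2) says that a DCNN is an order-optimal code for $\mathcal U$ whenever $\mathcal N\le J^2$ and $\kappa\le J$.

Several ingredients of our proofs are borrowed.

- Erasing components by large biases is taken from [13].
- Bit extraction goes back to [3, 23], and the storage of a word in one real number follows [19].
- Gap coding of sparse integer vectors was used for networks by Siegel [18]. The removal of exceptional sets by a median comes from [10, 18].
- We use Alpert's multiwavelets [1], Maurey's sampling argument [17] and search trees of large degree [4].
- The function $\omega$ is the known order of the entropy numbers of mixed smoothness classes; see [5, 6, 11] and their references. Our lower bounds rest on these results, which were completed by Bilyk, Neumayer and Ullrich [6] and by Malykhin and Temlyakov [11].

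To these we add a code of optimal length that can be evaluated at a point by reading boundedly many short blocks. We then read a block from $N$ biases of any precision $\kappa$ in depth $O(\sqrt N+\kappa)$. For Theorem 2(b) we sharpen the layer-by-layer count of [2], which would lose a factor $(\log J)^r$.

Our results have three limitations. The dependence of the constants on $d$ is not tracked, whereas it is explicit in [13]. Precision refers to the stored parameters, and the network is evaluated in exact arithmetic. Finally, we do not know whether the factor $(\log J)^{-r/2}$ in Theorem 2(b) can be removed.

## 4 Two basic blocks

The first block turns simple programs into DCNNs. The second is a program that reads a table.

### 4.1 Running register programs by DCNNs

A *column* consists of $\mu$ registers $y_1,\dots,y_\mu$ with values in $[0,1]$, where $\mu$ is a sufficiently large constant. A *program* acts on a list of columns, starting from the single column $(x_1,\dots,x_d,0,\dots,0)$. It is a fixed sequence of instructions of the following types, of which the first three act in all columns at once.

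- (I1) $y_i\leftarrow\gamma$, where the constant $\gamma\in[0,1]$ may vary with the column.
- (I2) $y_i\leftarrow\sigma(y_j-y_k)$.
- (I3) $y_i\leftarrow y_i/2$.
- (I4) Append a copy of the last column.
- (I5) Replace the last two columns by their componentwise maximum.

**Lemma 1** *Every program is realized by a DCNN whose last layer holds the final registers at fixed positions. After $O(1)$ initial layers, an instruction acting on $W$ columns costs $O(1)$ layers and $O(W)$ nonzero biases. All filter entries lie in $\{0,\frac12,\pm1\}$. Each bias is $0$, $4$, $-1$, or $-\gamma$ for a constant $\gamma$ in (I1). Only the last kind depends on the values of these constants.*

*Proof* We write a filter as $w_0+w_1z$. A layer holds a list of *items*, which are numbers in $[0,2]$ at prescribed positions, and zeros elsewhere. No convolution below produces a value above 4, so the bias 4 *erases* a position. We erase only positions that the convolution can make nonzero. Thus each layer has $O(1)$ nonzero biases per item.

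*Moving items.* Call the items *separated* if their mutual distances are at least 2. The filter $1+z$ then places a copy to the right of each item. By erasing the original or the copy, we let each item move one place or stay.

Let $(\pi_i)$ and $(\pi_i')$ be increasing sequences of separated positions with $|\pi_i-\pi_i'|\le K$. The positions $\min\{\pi_i+t,\pi_i'+K\}$, $0\le t\le2K$, are separated and lead from $\pi$ to $\pi'+K$. So bounded displacements cost $O(1)$ layers, up to a common translation that we ignore from now on.

*Elementary operations.* Each operation below takes $O(1)$ layers and preserves the values of the other items. It can be performed at many places at once if there is free space around each.

- To replace an item by $\gamma$, use the filter 1 twice, first erasing the item and then applying the bias $-\gamma$. An erased item may also be dropped from the list.
- To duplicate $u$, apply $1+z$ twice, obtaining $(u,2u,u)$, and erase the middle position.
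- To replace consecutive items $u,v$ by $u+v$, $\sigma(v-u)$ or $\sigma(u-v)$, move $u$ next to $v$. Apply $1+z$, $1-z$ or $z-1$ respectively, and of the three affected positions keep only that of $v$. Separated items stay under $1-z$ and move one place under $z-1$.

To halve one item, apply the filter $\frac12$, and restore the other items by duplicating and adding. Consecutive items $u,v\in[0,1]$ are exchanged by
$$(u,v)\to(u,u,v,v)\to(u,u+v,v)\to(u,u+v,u+v,v)\to(v,u).$$

*Instructions.* Between instructions we list the registers column by column, with a large constant spacing. Each of (I1)–(I3) is a bounded sequence of the above operations inside every column. Each of (I4) and (I5) is such a sequence at the end of the list, since $\max\{u,v\}=u+\sigma(v-u)$. Making room and restoring the spacing require only bounded displacements.

*The input.* Halve the input $d$ times and call the result $x'$. Its components are adjacent, so they must be separated. Suppose the layer consists of a run at positions $1,\dots,i$ and separated items at positions at least $i+2$. Apply $1+z$, erase position $i$, and move the separated items one place. The run now has length $i-1$, and its former last value is a separated item at position $i+1$.

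After $d-1$ such layers we have the separated items
$$x_i'+\sum_{t\ge1}\binom{d-i}{t}x'_{i-t}\in[0,1],\qquad i=1,\dots,d.$$
Create the other registers by duplicating and erasing. Successive subtractions recover $x_1',\dots,x_d'$, and doubling recovers $x$. □

### 4.2 Reading a table stored in the biases

With $O(1)$ instructions and the constants $0,1$ we can copy a register and compute
$$\min\{u,v\}=u-\sigma(u-v),\qquad \min\{1,u+v\}=1-\sigma((1-u)-v),$$
and hence also $\max\{u,v\}$. We can choose between $u$ and $v$ according to a bit $\chi$ by forming $\sigma(u-\chi)+\min\{v,\chi\}$.

A binary word is stored in a register as
$$\langle\chi_1\chi_2\dots\rangle=\sum_i2\chi_i4^{-i}.$$
This number $u$ is at most $\frac16$ if $\chi_1=0$ and at least $\frac12$ otherwise, so $\chi_1=\min\{1,4\sigma(u-\frac14)\}$. We *pop* the first letter by $u\leftarrow4(u-\chi_1/2)$, and *push* a letter $\chi$ by $u\leftarrow\chi/2+u/4$. Two consequences will be used.

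- (F1) A Boolean circuit with $S$ gates, whose inputs are among the first $S$ letters of a word, can be evaluated with $O(S^2)$ instructions. For each gate, fetch its arguments by popping a copy of the word, and push its value.
- (F2) Given the binary digits of an integer $0\le i\le K$, we can pop $i$ letters, or push $i$ zeros, with $O(K)$ instructions. For each $2^t\le K$, do this $2^t$ times on a copy, and keep the copy if the corresponding digit is 1.

One register, the *history*, receives all letters that are computed or read, at positions known in advance. It will never hold more than $CH^{1/6}$ letters, where $H=N\kappa$. Note that
$$H^{1/3}=(\sqrt N\sqrt N\kappa)^{1/3}\le\sqrt N+\kappa.\tag{4.1}$$

**Lemma 2** *Let $H=N\kappa$. Consider $P$ blocks of $B$ letters each, with $B\le CH^{1/6}$ and $PB\le CH$. There is a program that, given the address of a block in the history, pushes that block onto the history. It uses $O(\sqrt N+\kappa)$ instructions on one column and $O(\sqrt N)$ instructions on $O(\sqrt N)$ columns. The blocks enter only through $O(N)$ constants from $\Theta_\kappa$, and all other constants are 0 or 1.*

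*Proof* Put $\lambda=\lceil\kappa/2\rceil$ and $k=\lceil B/\lambda\rceil$. The code of a word of $\lambda$ letters belongs to $\Theta_\kappa$. A *line* consists of $k$ such words, called its *pieces*, and holds $\lfloor k\lambda/B\rfloor\ge k\lambda/(2B)$ blocks. Hence $CN/k+1$ lines suffice.

Arrange the lines in $W=\lceil\sqrt N\rceil$ columns and $V\le C\sqrt N/k+2$ rows. Since $k\le2B/\kappa+1\le C\sqrt N$, we have $Vk\le C\sqrt N$. Thus there are $O(N)$ pieces. The program has five steps.

1. A circuit of size polynomial in $\log H$ converts the address into the column $i_1$ and row $i_2$ of the line and the offset $i_3$ of the block, all counted from 0.
2. By (F2), form $e_1=\langle0^{i_1}1\rangle$ and $e_2=\langle0^{i_2}1\rangle$. Set $u=0$ and create $W$ identical columns.
3. For $i=0,\dots,W-1$, pop $\chi$ from $e_1$ and load the constant $\gamma$ that is 0 in column $i$ and 1 elsewhere. Set $e_2\leftarrow\min\{e_2,\max\{\chi,\gamma\}\}$. Afterwards $e_2$ is unchanged in column $i_1$ and zero elsewhere.
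4. For $t=k,\dots,1$, take a fresh copy of $e_2$ and run through the rows. In each row, pop $\chi$ from the copy, load in each column the code $\gamma$ of piece $t$ of its line, and add $\min\{\chi,\gamma\}$ to $u$. After the last row, multiply $u$ by $4^{-\lambda}$ if $t>1$. At the end, $u$ is the code of the required line in column $i_1$ and zero elsewhere.
5. Merge the columns by (I5). This preserves every register not used in steps 3 and 4. Pop $i_3$ letters from $u$ by (F2), and transfer the next $B$ letters to the history.

The number of instructions on several columns is $O(W+Vk+(k-1)\lambda)$. If $k>1$, then $\kappa<2B\le C(N\kappa)^{1/6}$, and therefore $(k-1)\lambda<B\le CN^{1/5}$. So this number is $O(\sqrt N)$. The remaining instructions number $O(H^{1/3}+W+V+k\lambda)$, which is $O(\sqrt N+\kappa)$ by (4.1). □

## 5 Constructing the approximating networks

Let $f\in\mathcal U$. Extend it by a higher order reflection in each variable, multiply by a smooth cutoff, and rescale. This gives
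$$f(x)=C_0F\big(\tfrac12x+\tfrac14\mathbf 1\big),\qquad g:=D^{(r,\dots,r)}F,\quad\|g\|_p\le1,\tag{5.1}$$
where $F$ vanishes near the boundary of $[0,1]^d$ and the constant $C_0\ge1$ is a power of two. Repeated integration of $g$ shows that $|F|\le1$ and $|\partial_iF|\le1$.

### 5.1 Quantizing a multiwavelet expansion

Let $\mathcal P_l$ consist of the functions on $[0,1)$ that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-l}$. At level 0 take an orthogonal basis of $\mathcal P_1$. At level $l\ge1$ take the functions $\psi(2^l\cdot-i)$, $0\le i<2^l$, where $\psi$ runs through an orthogonal basis of $\mathcal P_1\ominus\mathcal P_0$ and is extended by zero. We choose both bases with rational coefficients.

The tensor products $\psi_\nu$ form an orthogonal basis of $L^2([0,1)^d)$. Each has a level $l(\nu)\in\mathbb Z_+^d$, is bounded by $C$, and vanishes outside a dyadic box $R_\nu$ with sides $2^{-l_j(\nu)}$. Let $\Lambda_k=\{\nu:|l(\nu)|_1=k\}$. Then $D_k:=\#\Lambda_k\le C2^k(k+1)^{d-1}$, and every point lies in $R_\nu$ for at most $C(k+1)^{d-1}$ indices $\nu\in\Lambda_k$.

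Integration by parts gives the coefficients of $F=\sum v_\nu\psi_\nu$ as
$$v_\nu=2^{-(r-1)k}\int g\,\Psi_\nu,\qquad \nu\in\Lambda_k.\tag{5.2}$$
Here $\Psi_\nu$ is, up to one of finitely many rational factors, a product of functions $\Psi(2^{l_j}y_j-i_j)$, where $\Psi$ is the $r$-fold primitive of $\psi$ starting at 0. At positive levels, orthogonality to $\mathcal P_0$ implies that $\Psi$ is supported in $[0,1]$ and has mean zero. Thus $\Psi_\nu$ vanishes outside $R_\nu$, is bounded by $C$, and has Lipschitz constant at most $C2^k$.

For $n\in\mathbb N$ put $H_n=2^nn^{d-1}$ and $m=(3d+r+3)n$. Let $A=\sqrt n$ if $p=1$, and $A=1$ otherwise. For $0\le k\le3n$ fix powers of two, with $M_k\ge1$, such that
$$\delta_k\asymp A\,2^{-rn}n^{-(d-1)/2}2^{-|k-n|/8},\qquad M_k\asymp1+H_nn^{-1}2^{-|k-n|/4}.$$

**Lemma 3** *There is a function $\widetilde F=\sum_{k\le3n}\sum_{\nu\in\Lambda_k}(u_\nu+\delta_kz_\nu)\psi_\nu$, with integers $z_\nu$, such that*
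$$\|F-\widetilde F\|_q\le C2^{-rn}n^{\beta-r(d-1)},\tag{5.3}$$
$$Z_k:=\sum_{\nu\in\Lambda_k}|z_\nu|\le CH_n\begin{cases}2^{(r+1)(n-k)},&k<n,\\2^{-(k-n)/8},&k\ge n.\end{cases}\tag{5.4}$$
*If $p>1$, then $u_\nu=0$. If $p=1$, then*
$$u_\nu=\frac{2^{-(r-1)k}}{M_k}\sum_{j=1}^{M_k}\zeta_{k,j}\Psi_\nu(Y_{k,j}),\qquad\nu\in\Lambda_k,\tag{5.5}$$
*with signs $\zeta_{k,j}\in\{0,\pm1\}$ and sample points $Y_{k,j}\in[0,1)^d\cap2^{-m}\mathbb Z^d$.*

*Proof* We first arrange that, for $k\le3n$,
$$\sum_{\nu\in\Lambda_k}|v_\nu-u_\nu|\le CA\,n^{(d-1)/2}\,2^{-(r-1)k}\,2^{\frac58(k-n)_+}.\tag{5.6}$$

Let $p>1$; we may assume $p\le2$. Let $E_l$ average over dyadic intervals of length $2^{-l}$, and put $\Delta_0=E_1$ and $\Delta_l=E_{l+1}-E_l$ for $l\ge1$. For $l\in\mathbb Z_+^d$ let $\Delta_l$ be the tensor product. The martingale inequality $\|(\sum_l|\Delta_lg|^2)^{1/2}\|_p\le C\|g\|_p$ in one variable [7], together with Minkowski's inequality, gives $\sum_l\|\Delta_lg\|_p^2\le C\|g\|_p^2$. Applying this in each variable in turn gives the same bound for $l\in\mathbb Z_+^d$.

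A univariate factor of $\Psi_\nu$ of level $l$ is annihilated by $\Delta_{l'}$ for $l'<l$. For $l'\ge l$ its image is supported in the same interval and bounded by $C2^{l-l'}$. Hence, by the Cauchy–Schwarz inequality,
$$\sum_{\nu\in\Lambda_k}\Big|\int g\Psi_\nu\Big|\le C\sum_{t\in\mathbb Z_+^d}2^{-|t|_1}\sum_{|l|_1=k}\|\Delta_{l+t}g\|_1\le Cn^{(d-1)/2}.$$
This is (5.6) with $u_\nu=0$.

Let $p=1$. Draw $Y$ with density $|g|$ and put $\zeta=\operatorname{sign}g(Y)$. With the remaining probability $1-\|g\|_1$, put $(Y,\zeta)=(0,0)$. Using independent copies in (5.5) gives $\mathbb Eu_\nu=v_\nu$ and
$$\mathbb E\sum_{\nu\in\Lambda_k}|v_\nu-u_\nu|^2\le C2^{-2(r-1)k}n^{d-1}/M_k.$$
Fix samples satisfying this bound. Since $D_k/M_k\le Cn2^{\frac54(k-n)_+}$, the Cauchy–Schwarz inequality gives (5.6). Truncating the points to $m$ binary digits changes its left side by at most $C2^{-(r-1)k}n^{d-1}2^{k-m}\le C2^{-(r-1)k}$, so (5.6) persists.

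Next, round the numbers $(v_\nu-u_\nu)/\delta_k$ independently and without bias to neighbouring integers $z_\nu$. Then $\mathbb E|z_\nu|=|v_\nu-u_\nu|/\delta_k$. By (5.6) and $r\ge2$,
$$\mathbb EZ_k\le CH_n2^{r(n-k)}\quad(k<n),\qquad \mathbb EZ_k\le CH_n2^{-(k-n)/4}\quad(k\ge n).$$
By Markov's inequality and a geometric sum, (5.4) holds for all $k$ with probability at least $3/4$, if its constant is large enough.

At each point, the rounding error $e=\widetilde F-\sum_{k\le3n}\sum_{\Lambda_k}v_\nu\psi_\nu$ is a sum of independent centered variables. Their squared ranges add up to at most $Cn^{d-1}\sum_k\delta_k^2\le CA^22^{-2rn}$. Hoeffding's inequality and Fubini's theorem give
$$\mathbb E\|e\|_t\le C\sqrt t\,A2^{-rn},\qquad1\le t<\infty.$$
For $q<\infty$ take $t=q$. For $q=\infty$, note that $e$ is a polynomial of bounded degree on each dyadic cube of side $2^{-3n-1}$. Therefore $\|e\|_\infty\le C2^{(3n+1)d/t}\|e\|_t$, and we take $t=n$. With probability at least $3/4$, $\|e\|_q$ is at most four times its mean, so one rounding satisfies both requirements.

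Finally, by (5.2), the terms with $k>3n$ contribute at most $Cn^{d-1}2^{-3(r-1)n}\le C2^{-rn}$ in $L^\infty$. This proves (5.3). □

### 5.2 Storing the coefficients for local decoding

**Lemma 4** *There is a constant $K$ with the following property. For every $H\ge2$ there are positive integers $m,B,P$ with*
$$3\le m\le C\log H,\qquad 2^{-m}\le C\omega(H),\qquad B\le CH^{1/6},\qquad PB\le CH,$$
*and Boolean circuits $\Gamma_0,\dots,\Gamma_K$ of size at most $CH^{1/6}$, all independent of $F$.*

*Given a table of $P$ blocks of $B$ letters, the circuit $\Gamma_i$ receives the first $m$ digits of each coordinate of $\xi\in[0,1)^d$ and the $i$ blocks read so far. For $i<K$ it returns the address of the next block. For $i=K$ it returns an $m$-digit binary fraction $u(\xi)$. For every $F$ in (5.1), there is a table for which $\widehat F=2u-1$ satisfies*
$$\|F-\widehat F\|_q\le C\omega(H).$$

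*Proof* Let $T$ be a large odd constant, fixed below. Take the least $n=Ta$, $a\in\mathbb N$, with $H_n\ge H$. Then $H_n\asymp H$ and $n\asymp\log H$. Apply Lemma 3; the right side of (5.3) is $O(\omega(H))$.

*Clusters.* For each index $\nu$ occurring in $\widetilde F$, round the components of $l(\nu)$ down to multiples of $2a$, obtaining $\ell$. Let $R$ be the dyadic box of level $\ell$ that contains $R_\nu$. The indices with the same pair $(\ell,R)$ form a *cluster*, and this pair, written with $O(n)$ bits, is its *key*.

A cluster has at most $G:=(2r+2)^d\,2^{2da}$ indices. Only $O(1)$ vectors $\ell$ occur, since $|\ell|_1\le3Ta$. For each of them, only the cluster with $\xi\in R$ contributes to $\widetilde F(\xi)$.

*Records.* A cluster receives a record if it has a nonzero $z_\nu$ or if $R$ contains a sample point. The record starts with the key. For each $k\le3n$ it then lists the nonzero $z_\nu$ of the cluster with $\nu\in\Lambda_k$, in lexicographic order. Each is given by its value and its *gap*, the distance in this order from the preceding nonzero entry or from the start. The samples $(Y_{k,j},\zeta_{k,j})$ with $Y_{k,j}\in R$ follow. Numbers are written in binary with separators.

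If $R$ contains more than $G$ samples in total, we list the values $u_\nu$ of the cluster in their place. These are rationals of $O(n)$ bits, so the length grows by at most a constant factor. Every record now has $O(Gn)$ bits.

*Total length.* We claim that all records together have $O(H)$ bits. There are $\sum M_k=O(H/n+n)=O(H/n)$ samples. Each takes $O(n)$ bits and occurs in $O(1)$ records, so the samples cost $O(H)$.

Keys and the separators between values of $k$ cost $O(n)$ per record. If $R$ contains a sample, we charge this cost to the sample. For the other records, note that $|\ell|_1$ is an even multiple of $a$ and $n$ is an odd one. If $|\ell|_1\le n-a$, there are at most $2^{n-a}$ boxes. If $|\ell|_1\ge n+a$, there are at most $\sum_{k\ge n+a}Z_k\le CH2^{-a/8}$ such records. As $n2^{-a/8}\le C$, the cost is $O(H)$ in both cases.

It remains to count gaps and values. For given $k$ there are $t_k\le\min\{D_k,Z_k\}$ nonzero entries. Their gaps sum to at most $D_k$, and their absolute values to $Z_k$. With $\vartheta=1/(r+10)$, one entry costs at most $C(\text{gap}\cdot|z_\nu|)^\vartheta$ bits. By Hölder's inequality these entries cost at most
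$$Ct_k^{1-2\vartheta}(D_kZ_k)^\vartheta\le C\min\{D_k^{1-\vartheta}Z_k^\vartheta,\ D_k^\vartheta Z_k^{1-\vartheta}\}.$$
By $D_k\le CH2^{k-n}$ and (5.4), this is at most $CH2^{-(1-(r+2)\vartheta)(n-k)}$ for $k<n$, and at most $CH2^{-(1-9\vartheta)(k-n)/8}$ for $k\ge n$. Both bounds decay geometrically, and the claim follows.

*The table.* Let $B$ be a sufficiently large constant multiple of $Gn$. Sort the records by key and pack them, undivided, into blocks of $B$ bits, all but the last at least half full. Build a search tree of degree $G$ over these blocks. Each inner node is one block, listing the address and least key of each child.

This takes $O(H/B+1)$ blocks. The height of the tree is $O(1)$ because $G\ge2^{n/T}$. By padding, we make the height, the number of blocks and the address of the root independent of $F$.

*Decoding.* Let $\xi'$ be $\xi$ truncated to $m$ digits. For each $\ell$, compute the key of the box containing $\xi'$, search the tree, and evaluate the contribution of that cluster to $\widetilde F(\xi')$. A missing record contributes zero. Add the contributions, clip to $[-1,1]$, and round to the form $2u-1$.

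This procedure reads $O(1)$ blocks. Apart from parsing them, it performs $O(G^2)$ operations on rationals of $O(n)$ bits. It is therefore carried out by circuits of size $O(B^{c_0})$, where the exponent $c_0\ge1$ does not depend on $T$. Fix $T>12dc_0$. Since $B\le Cn2^{2dn/T}$, we get $B^{c_0}\le CH^{1/6}$, and then $PB\le CH$.

Finally, $\|\widetilde F\|_1\le C$, so on each dyadic cube of side $2^{-3n-1}$ the polynomial $\widetilde F$ has gradient at most $C2^{3n(d+1)}$. Thus $|\widetilde F(\xi)-\widetilde F(\xi')|\le C2^{-rn}$. Clipping does not increase the error because $|F|\le1$, and rounding adds at most $2^{1-m}$. □

### 5.3 Assembling the network and complexity analysis

Apply Lemma 4 with $H=N\kappa$. Put $e_0=\lceil\log(2d+1)\rceil$ and
$$\xi^t=\tfrac12x+\big(\tfrac14+t2^{-m-e_0}\big)\mathbf 1\in[0,1)^d,\qquad t=0,\dots,2d.$$
Call $t$ *good* for $x$ if every coordinate of $2^m\xi^t$ has fractional part at least $2^{-e_0}$. Each coordinate excludes at most one $t$, so at least $d+1$ values are good.

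For each $t$, the program clears the history and computes $\xi^t$. For each coordinate $y$ it repeats $m$ times
$$\chi\leftarrow\min\{1,2^{m+e_0}\sigma(y-\tfrac12)\},\qquad y\leftarrow\min\{1,2\sigma(y-\chi/2)\},$$
pushing $\chi$ each time. This takes $O(m^2)$ instructions. If $t$ is good, then at every stage either $y<\frac12$ or $y\ge\frac12+2^{-m-e_0}$. So the letters pushed are the binary digits of $\xi^t$.

The program then evaluates $\Gamma_0,\dots,\Gamma_K$ by (F1), reading the $K$ blocks by Lemma 2. It converts the final digits into a number $u_t$ by repeated halving and adding. For good $t$ we have $2u_t-1=\widehat F(\xi^t)$. For the other $t$ we still have $u_t\in[0,1]$, as every instruction preserves this interval. Last, it computes the median $u_*$ of $u_0,\dots,u_{2d}$ by minima and maxima, and puts $\frac12$ in another register.

Realize this program by Lemma 1, and append $\log(2C_0)$ layers with filter 2 and zero bias. An output vector with two nonzero entries $\pm1$ gives
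$$f_\theta(x)=C_0(2u_*-1).\tag{5.7}$$

By (F1), (4.1) and Lemma 2, the program has $O(\sqrt N+\kappa)$ instructions on one column and $O(\sqrt N)$ instructions on $O(\sqrt N)$ columns. Hence the depth is $O(\sqrt N+\kappa)$, and $O(N+\kappa)$ entries can be nonzero. Their positions do not depend on $f$.

We assign one variable to each of the $O(N)$ biases that store the table, and one to each of the values $\pm1,\frac12,2,4$. This is an architecture with $O(N)$ free parameters, all in $\Theta_\kappa$.

## 6 Estimating the error from above and below

The upper estimate follows from the construction.

*Proof of Theorem 1* More than half of the values $t$ are good, so $u_*$ lies between the smallest and the largest $u_t$ with good $t$. By (5.1), (5.7) and the Lipschitz bound for $F$,
$$|f(x)-f_\theta(x)|\le C_0\sum_{t=0}^{2d}|F(\xi^t)-\widehat F(\xi^t)|+C2^{-m}.$$
Taking $L^q$ norms and using Lemma 4 gives (2.1). The other assertions were verified in Section 5.3. □

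For the lower estimates, let $\varepsilon_k(\mathcal K)$ be the infimum of the radii for which $2^k$ balls of $L^q$ cover $\mathcal K$. Let $\mathbf W^r_p$ be the periodic class of convolutions of the unit ball of $L^p$ with
$$\prod_{j=1}^d\Big(1+2\sum_{k\ge1}k^{-r}\cos(2\pi kx_j-r\pi/2)\Big).$$
For $d\ge2$, $r>1$ and all $1\le p,q\le\infty$, it is known that $\varepsilon_k(\mathbf W^r_p)\asymp\omega(k)$; see [11, (1.1)–(1.6)].

The functions in $\mathbf W_p^r$ have derivatives $D^k$, $|k|_\infty\le r$, uniformly bounded in $L^p$. A smooth partition of unity on the torus writes each of them as a sum of $2^d$ periodic translates of elements of $C\mathcal U$. Hence $\varepsilon_{2^dk}(\mathbf W^r_p)\le C\varepsilon_k(\mathcal U)$, and
$$\varepsilon_k(\mathcal U)\gtrsim\omega(k),\qquad k\ge2.\tag{6.1}$$

For unbounded parameters we also need the following count, proved in the Appendix.

**Lemma 5** *Let $J\ge2$. Consider an architecture of depth at most $J$ with $\mathcal N$ free parameters, together with $K$ pairs $(x^i,\tau_i)$ of inputs and thresholds. The logarithm of the number of vectors $(\mathbf 1_{\{f_\theta(x^i)>\tau_i\}})_{i\le K}$, $\theta\in\mathbb R^{\mathcal N}$, is at most $C(H'+\mathcal N\log K)$, where*
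$$H'=J\Big(\mathcal N+\sqrt{\mathcal N\min\{\mathcal N,J\}\log J}\Big).$$

*Proof of Theorem 2* For the upper bounds, apply Theorem 1 with $N=\lfloor c_1\min\{\mathcal N,J^2\}\rfloor$ and precision $\min\{\kappa,\lfloor c_1J\rfloor\}$, where $c_1$ is a small constant.

For the lower bounds, fix an architecture and any number $\eta$ larger than its worst-case error. The architecture has $O(J^2)$ entries, so we may assume $\mathcal N\le CJ^2$.

(a) If $\kappa\le J$, there are at most $2^{(\kappa+4)\mathcal N}$ outputs. Then $\varepsilon_{5\kappa\mathcal N}(\mathcal U)\le\eta$, and (6.1) applies.

Let $\kappa>J$. By induction on the layers, parameters in $[-4,4]$ give $\|h^{(j)}\|_\infty\le C^j$. Likewise, changing each parameter by at most $\delta$ within this interval changes $f_\theta$ uniformly by at most $C^J\delta$. The outputs therefore have a uniform $2^{-J}$-net with at most $2^{CJ\mathcal N}$ elements. By (6.1), $\eta+2^{-J}\gtrsim\omega(J\mathcal N)\gtrsim J^{-3r}$. For $J\ge C_1$ the term $2^{-J}$ can be dropped.

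(b) Put $Q=J^{4r}$. For $y\in[0,1/Q)^d$, let $\|\cdot\|_{q,y}$ be the normalized discrete $L^q$ norm on the grid $y+Q^{-1}\{0,\dots,Q-1\}^d$. Let $\mathcal F\subset\mathcal U$ be finite, and choose for each $f\in\mathcal F$ an output $g_f$ with $\|f-g_f\|_q\le\eta$.

If $q<\infty$, the average of $\|\cdot\|_{q,y}^q$ over $y$ is $\|\cdot\|_q^q$. So for some $y$, at least half of the $f\in\mathcal F$ satisfy $\|f-g_f\|_{q,y}\le2\eta$. If $q=\infty$, every $y$ has this property by continuity.

By (5.1), the functions in $\mathcal U$ are bounded by $C_0$ and uniformly Lipschitz. Pair each grid point with each multiple of $1/Q$ in $[-C_0,C_0]$. By Lemma 5 the outputs produce at most $2^{CH'}$ vectors on these pairs. Suppose two of the retained functions $f,f'$ give the same vector. Then $g_f$ and $g_{f'}$, clipped to $[-C_0,C_0]$, differ by at most $1/Q$ on the grid, and so
$$\|f-f'\|_q\le\|f-f'\|_{q,y}+C/Q\le4\eta+C'/Q.$$

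Thus a subset of $\mathcal U$ with larger mutual distances has at most $2\cdot2^{CH'}$ elements. A maximal such subset is a net, and (6.1) gives $\eta+1/Q\gtrsim\omega(H')$. Since $H'\le CJ^3$, the term $1/Q$ can be dropped for $J\ge C_1$. It remains to note that $H'\le CH$ if $\mathcal N\ge J\log J$, and that $H'\le CH\sqrt{\log J}$ in all cases. □

## Appendix: Proof of Lemma 5

We describe each activation pattern by a chain of critical points, each of which involves at most $\mathcal N$ neurons.

*Proof of Lemma 5* Let $\mathcal N_w\le\min\{\mathcal N,(s+1)J\}$ be the number of variables that occur in filters. Put
$$t=\big\lceil(1+\mathcal N_w\log J/\mathcal N)^{1/2}\big\rceil,\qquad J'=\lceil J/t\rceil\le CJ/t.$$
A *gate* is a neuron together with one of the $K$ pairs, so there are $U\le CKJ^2$ gates. The *rank* of a gate in layer $j$ is $\lceil j/t\rceil$. A gate has at most $si+1$ ancestors $i$ layers below it.

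*General position.* Choose one $\theta$ for each vector to be counted, and raise the thresholds slightly so that there are no ties. These vectors survive if we add sufficiently small offsets $\eta_u$ to the pre-activations of the gates $u$. It therefore suffices to count for suitable, arbitrarily small offsets.

For $\alpha\in\{0,1\}^U$, replace $\sigma$ at each gate $u$ by multiplication by $\alpha_u$. The pre-activation of $u$ becomes a polynomial $p_u^\alpha(\theta)$, which depends on $\alpha$ only through the ancestors of $u$. It has degree at most $J$ in the filter variables and at most 1 in the others. For a set $S$ of gates let
$$M(\alpha,S)=\{\theta:p^\alpha_u(\theta)=0\text{ for all }u\in S\}.$$

The derivative of $(p_u^\alpha)_{u\in S}$ with respect to $(\eta_u)_{u\in S}$ is triangular with unit diagonal. By the parametric form of Sard's theorem, for almost all offsets, 0 is a regular value of every map $\theta\mapsto(p^\alpha_u)_{u\in S}$. Fix such offsets. Each $M(\alpha,S)$ is then a manifold, and it is empty if $|S|>\mathcal N$. Also fix $\theta^*$ such that $\phi(\theta)=|\theta-\theta^*|^2$ has only nondegenerate critical points on all these manifolds; almost every $\theta^*$ will do [14, Theorem 6.6].

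The critical points on $M(\alpha,S)$ correspond to nonsingular solutions of
$$p^\alpha_u(\theta)=0\quad(u\in S),\qquad\theta-\theta^*=\sum_{u\in S}\lambda_u\nabla p_u^\alpha(\theta).$$
This square system has $n_0\le2\mathcal N$ equations. Each has degree at most $J$ in the filter variables and at most 2 in the remaining unknowns. By the multihomogeneous Bézout theorem [15], the number of isolated solutions is at most
$$\binom{n_0}{\mathcal N_w}J^{\mathcal N_w}2^{n_0-\mathcal N_w}\le9^{\mathcal N}J^{\mathcal N_w}.\tag{A.1}$$

*Describing a pattern.* The *pattern* of a point assigns 1 to the gates with positive pre-activation and 0 to the others. Given a point $\theta^{J'+1}$, let $G_{J'}$ be the set of all gates and $T_{J'}=\emptyset$.

For $j=J',\dots,1$, let $\alpha^j$ be the pattern of $\theta^{j+1}$ on $G_j$. Let $\theta^j$ minimize $\phi$ on the closed set
$$\big\{\theta:\ p_u^{\alpha^j}(\theta)=0\ \ (u\in T_j),\quad(2\alpha_u^j-1)\,p_u^{\alpha^j}(\theta)\ge0\ \ (u\in G_j)\big\}.\tag{A.2}$$
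Let $S_j\supset T_j$ consist of the gates of $G_j$ whose polynomial vanishes at $\theta^j$. Let $G_{j-1}$ consist of the members of $S_j$ and their ancestors that have rank at most $j-1$, and put $T_{j-1}=S_j\cap G_{j-1}$.

Each $G_j$ contains the ancestors of its members. By induction on the layers, the polynomials in (A.2) therefore equal the true pre-activations on that set. The set contains $\theta^{j+1}$, so the minimum exists. Near $\theta^j$ it contains $M(\alpha^j,S_j)$. Hence $\theta^j$ is a critical point on this manifold, and $|S_j|\le\mathcal N$.

For each $j$ we record three things:

- the set $S_j$;
- the values of $\alpha^j$ on $S_j$ and on its ancestors of rank $j$, which take at most $C\mathcal Nt^2$ bits;
- the position of $\theta^j$ in the lexicographic list of critical points on $M(\alpha^j,S_j)$.

These data determine $\alpha^1,\dots,\alpha^{J'}$ in turn. Indeed, $\alpha^j$ agrees with the pattern of $\theta^j$ on $G_j\setminus S_j$, and hence with $\alpha^{j-1}$ on $G_{j-1}\setminus S_j$; here $G_0=\emptyset$. So $\alpha^{j-1}$ and the recorded bits give $\alpha^j$ on all ancestors of $S_j$. This determines $M(\alpha^j,S_j)$, then $\theta^j$, and then all of $\alpha^j$. In particular we recover $\alpha^{J'}$, the pattern of the given point.

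*Counting the descriptions.* There are at most $(U+1)^{\mathcal N}$ choices of $S_{J'}$. For $j<J'$, the set $S_{j+1}$ determines $G_j$ and $T_j$. For $i\ge1$, the set $G_j$ has at most $3s\mathcal Nt^2i$ gates of rank $j+1-i$.

Give such a gate the weight $\rho^i$, where $\rho=1/(12st^2)$. The weights in $G_j$ sum to at most $\mathcal N$. Hence the products of the weights over $S_j\setminus T_j$, summed over all choices of $S_j$, total at most $\exp(\mathcal N)$.

A gate of $S_j\setminus T_j$ with rank $j+1-i$ belongs to the $i$ sets $S_j,\dots,S_{j+1-i}$, and it enters the sequence only once. So the exponents $i$ of all entering gates sum to at most $\sum_j|S_j|\le J'\mathcal N$. Every sequence that occurs thus has weight at least $\rho^{J'\mathcal N}$. It follows that there are at most
$$(U+1)^{\mathcal N}\exp(J'\mathcal N)\,\rho^{-J'\mathcal N}$$
sequences $(S_j)$. Together with the recorded bits and (A.1), this bounds the logarithm of the number of patterns by
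$$C\mathcal N\log(JK)+CJ'\big(\mathcal Nt^2+\mathcal N_w\log J\big)\le C(H'+\mathcal N\log K).$$

For a fixed pattern, the $K$ outputs are polynomials in $\theta$ of degree at most $J+1$. By Warren's theorem [20], $K\ge\mathcal N$ polynomials of degree at most $D$ in $\mathcal N$ variables have at most $(4\mathrm eDK/\mathcal N)^{\mathcal N}$ strict sign vectors. For $K<\mathcal N$ there are at most $2^{\mathcal N}$. Each pattern therefore contributes at most $(CJK)^{\mathcal N}$ vectors, and the lemma follows. □

## References

1. Alpert, B.K.: A class of bases in $L^2$ for the sparse representation of integral operators. SIAM J. Math. Anal. **24**, 246–262 (1993)
2. Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A.: Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res. **20**(63), 1–17 (2019)
3. Bartlett, P.L., Maiorov, V., Meir, R.: Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Comput. **10**, 2159–2173 (1998)
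4. Bayer, R., McCreight, E.M.: Organization and maintenance of large ordered indexes. Acta Inform. **1**, 173–189 (1972)
5. Belinsky, E.S.: Estimates of entropy numbers and Gaussian measures for classes of functions with bounded mixed derivative. J. Approx. Theory **93**, 114–127 (1998)
6. Bilyk, D., Neumayer, S., Ullrich, T.: The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495 (2026)
7. Burkholder, D.L.: Martingale transforms. Ann. Math. Statist. **37**, 1494–1504 (1966)
8. Li, Y., Zhang, G.: Higher order approximation rates for ReLU CNNs in Korobov spaces. arXiv:2501.11275 (2025)
9. Li, Y., Zhang, G.: Some super-approximation rates of ReLU neural networks for Korobov functions. arXiv:2507.10345 (2025)
10. Lu, J., Shen, Z., Yang, H., Zhang, S.: Deep network approximation for smooth functions. SIAM J. Math. Anal. **53**, 5465–5506 (2021)
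11. Malykhin, Yu., Temlyakov, V.: A remark on the entropy numbers of mixed smoothness classes. arXiv:2611.19907 (2026)
12. Mao, T., Xu, J.: Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357 (2026)
13. Mao, T., Zhou, D.X.: Approximation of functions from Korobov spaces by deep convolutional neural networks. Adv. Comput. Math. **48**, 84 (2022)
14. Milnor, J.: Morse Theory. Princeton University Press, Princeton (1963)
15. Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Appl. Math. Comput. **24**, 101–113 (1987)
16. Ou, W., Schenkel, P., Bölcskei, H.: Three quantization regimes for ReLU networks. arXiv:2405.01952 (2024)
17. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, exposé 5
18. Siegel, J.W.: Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. J. Mach. Learn. Res. **24**(357), 1–52 (2023)
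19. Siegelmann, H.T., Sontag, E.D.: On the computational power of neural nets. J. Comput. Syst. Sci. **50**, 132–150 (1995)
20. Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. **133**, 167–178 (1968)
21. Yang, Yunfei, Fan, J.: Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152 (2026)
22. Yang, Yahong, Lu, Y.: Near-optimal deep neural network approximation for Korobov functions with respect to $L^p$ and $H^1$ norms. Neural Netw. **180**, 106702 (2024)
23. Yarotsky, D.: Optimal approximation of continuous functions by very deep ReLU networks. In: 31st Conference on Learning Theory, PMLR, vol. 75, pp. 639–649 (2018)
24. Zhou, D.X.: Universality of deep convolutional neural networks. Appl. Comput. Harmon. Anal. **48**, 787–794 (2020)
25. Zhou, D.X.: Theory of deep convolutional neural networks: Downsampling. Neural Netw. **124**, 319–327 (2020)
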